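# Spatial Validation Without Time Stamps: Every Map Is as Hard as a Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicted maps of weather, pollution and species abundance are checked against field measurements, and a field team may return to places where a measurement was surprising. Guarantees for spatial validation that condition on the sites do not cover such follow-up. We show that its cost depends on whether the order of the measurements is kept. With the order, the fixed-design minimax error is attainable up to constants for every test measure. Without it, the minimax error at fill distance $\rho$ in dimension $d$ has order exactly $\rho^{d/(d+2)}$ for every test measure. Validating a whole map is then as hard as validating one point. This limit binds nearest neighbor, kriging and standard Bayesian estimators alike. For maps in dimension $d\ge2$, we also find the sharp rate as a function of the number of follow-up measurements, and we give an estimator that attains it.

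## 1 INTRODUCTION

Scientists who use a spatial prediction need to know its average loss at the sites they care about. Burt, Shen and Broderick (2025) showed how to estimate this *test risk* from irregularly placed validation data. Their guarantees depend on the validation sites through the fill distance $\rho$. Their spatial nearest neighbor estimator (SNN) has error $O(\rho^{d/(d+2)})$ for any test sites. For a fine grid of test sites, noise averages out and the error improves to $O(\rho+\rho^{d/2})$.

These results let the sites depend arbitrarily on the mean loss surface, but not on the measurement noise. That restriction fails when a surprising reading prompts another visit. Meanwhile, the usual estimators treat the data as a set of sites and losses, with no record of which came first.

We therefore ask: *if the domain is filled in response to the readings, does the analyst need the order in which they were taken?* The table gives our answer for a planar map, where $G=\rho^{-2}$ is the order of the number of sites needed to fill the domain.

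| Sampling | Order used | Minimax error |
|---|---|---|
| Fixed sites | irrelevant | $G^{-1/2}$ |
| Unlimited follow-up | yes | $G^{-1/2}$ |
| At most $m\le G$ follow-ups | no | $G^{-1/2}+m^{1/2}G^{-3/4}$ |
| Unlimited follow-up | no | $G^{-1/4}$ |

Adaptive sampling is known to bias sample means (Nie et al., 2018) and to break nearest neighbor rules (Goetz and Tewari, 2019; Bhattacharjee et al., 2025). Those results leave open whether a better estimator could undo the damage. Our lower bound covers every estimator that ignores order, and our upper bounds match it with no logarithmic gap.

We set up the problem in Section 2 and show in Section 3 that time stamps suffice. Section 4 gives the lower bound, and Section 5 gives matching estimators. Further related work is in Appendix A, and all proofs are in Appendix B.

## 2 SPATIAL TEST RISK WITH FOLLOW-UP

We work on $\mathcal S=[0,1]^d$ with the sup norm and take $0<\rho\le1/36$. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $d$ unless we say otherwise.

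### 2.1 Test Risk

The predictive method is fixed, so we describe each reading by its site and its loss.

**Assumption 1 (Bounded loss, Lipschitz mean).** A *loss model* assigns to each $s\in\mathcal S$ a law on $[0,1]$, whose mean $e(s)$ is 1-Lipschitz in $s$.

For a probability measure $Q$ on $\mathcal S$, the test risk is $R_Q=\int e\,dQ$. We call $Q$ a *map* if it gives mass at most $(2t)^d$ to every cube of side $t\ge\rho$. The uniform measure on a regular grid of spacing at most $\rho$ is an example.

### 2.2 Protocols and Estimators

**Definition 1 (Protocol).** At each step, a *protocol* uses earlier readings and private randomness either to stop or to choose a site $S_j$. The loss $Z_j$ is then a fresh draw from the law at $S_j$. Sites may repeat.

A list of sites is *$\rho$-dense* if every point of $\mathcal S$ is within $\rho$ of one of them. A protocol is $\rho$-dense if it almost surely stops with a $\rho$-dense list. It has *budget $\alpha$* if it first reads a $\rho$-dense *planned* list, chosen before any loss is seen, and then takes at most $\alpha\rho^{-d}$ *follow-up* readings.

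**Definition 2 (Order-free estimator).** An estimator is *order-free* if it depends on the data only through the multiset $\{(S_j,Z_j)\}$.

Estimators know $Q$, $\rho$ and $\alpha$, but neither the loss model nor the protocol. We study four versions of

$$\inf_{\hat R}\ \sup_{\text{loss model, protocol}}\ \mathbb E|\hat R-R_Q|.$$

| Symbol | Estimators | Protocols |
|---|---|---|
| $\mathcal E_{\rm fix}$ | all | deterministic $\rho$-dense lists |
| $\mathcal E_{\rm time}$ | all | $\rho$-dense |
| $\mathcal E_{\rm set}$ | order-free | $\rho$-dense |
| $\mathcal E^\alpha_{\rm set}$ | order-free | budget $\alpha$ |

## 3 WE WANT FIXED-DESIGN ACCURACY

Ideally, follow-up would not weaken the guarantee available at a given fill distance. With time stamps, it does not.

**Proposition 1 (Time stamps suffice).** For every $Q$,
$$c\rho\le\mathcal E_{\rm fix}\le\mathcal E_{\rm time}\le C\,\mathcal E_{\rm fix}.$$
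If $Q$ is a map, then $\mathcal E_{\rm time}\le C(\rho+\rho^{d/2})$.

The estimator keeps only the first reading in each small cell. The protocol decides when that reading is taken, but cannot bias it. We prove Proposition 1 in Appendix B.2.

## 4 ORDER-FREE ESTIMATORS FALL SHORT

**Inconsistency of SNN.** We first check that the existing guarantee does not survive follow-up. SNN averages the $k$ nearest losses, with $k$ selected among the powers of two.

**Proposition 2.** There are a loss model, a single test site, and a never-ending protocol with fill distance tending to zero, under which SNN is inconsistent.

See Appendix B.3. Consistency is easy to restore (Section 5.1). The next obstruction cannot be removed.

**A Limit for Every Order-Free Estimator.** We state our main result and then explain the construction.

**Theorem 3 (Lower bound).** For every $d\ge1$, every $Q$ and every $\alpha\in(0,1]$,
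$$\mathcal E_{\rm set}\ \ge\ \mathcal E^\alpha_{\rm set}\ \ge\ c\,(\alpha^2\rho^d)^{1/(d+2)}.$$

Split the domain into cells, each with slightly high or slightly low mean loss. In one world, high cells are more common, and they are resurveyed when the first survey looks low. In another world, low cells are more common, and they are resurveyed when the first survey looks high. In both worlds, a resurveyed cell leaves one high-looking and one low-looking survey. Only their order tells the worlds apart.

This simple scheme cannot be carried out exactly, because the likelihood ratio between high and low surveys is too large in the tails. Even a small discrepancy can be detected by pooling many cells. In Appendix B.4 we cancel the discrepancy exactly, at bounded expected sampling cost. Appendix B.5 then proves the theorem and the following corollary.

**Corollary 4 (Separation on a known grid).** Let $Q$ be uniform on the centers of the $G=g^d$ cubes of side $1/g$, with $g$ large. Consider protocols that read every center, read nowhere else, and take at most $3G$ readings.

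- The average of the first readings at the centers has expected error at most $G^{-1/2}/2$.
- Every order-free estimator has worst-case expected error at least $cG^{-1/(d+2)}$.
- If $e$ ranges instead over the unit Hölder ball of any order $\beta>0$, the order-free error is at least $c_{d,\beta}\,G^{-\beta/(2\beta+d)}$.

**Likelihood-Based Estimators Are Order-Free.** The likelihood is a product of one factor per reading and a protocol factor that does not involve the loss model. So any estimator obeying the likelihood principle is order-free. This includes posterior means under priors chosen without regard to the protocol. By Corollary 4, no finite amount of smoothness gives such estimators a uniform root-$G$ rate, even on the line. A plain average attains that rate without knowing the protocol.

## 5 OPTIMAL ORDER-FREE ESTIMATORS

### 5.1 Unlimited Follow-Up

For a site $s$, take the largest $\ell$ such that the dyadic cube of side $2^{-\ell}$ containing $s$ holds at least $4^\ell$ readings. Let $\hat e(s)$ be the mean loss in that cube, and set $\hat R=\int\hat e\,dQ$.

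**Proposition 5.** For every $Q$ and every $\rho$-dense protocol, $\mathbb E|\hat R-R_Q|\le C\rho^{d/(d+2)}$. Along any never-ending protocol whose fill distance tends to zero, $\hat R\to R_Q$ almost surely.

We prove this in Appendix B.6. Together with Theorem 3, it gives
$$\mathcal E_{\rm set}\asymp\rho^{d/(d+2)}\quad\text{for every }Q.$$
This is the classical rate for estimating a Lipschitz regression function at one point.

### 5.2 Limited Follow-Up

**Theorem 6 (Sharp cost of follow-up).** Let $d\ge2$, let $Q$ be a map, and let $\alpha\in[0,1]$. Then
$$\mathcal E^\alpha_{\rm set}\asymp\rho+(\alpha^2\rho^d)^{1/(d+2)}.$$

With $G=\rho^{-d}$, fixed-design accuracy therefore survives exactly when the number of follow-ups allowed is $O(G^{1-1/d})$.

**Our Estimator.** A protocol with a small budget can spend it on the cells with the most extreme noise. We need a cell statistic that is bounded, so that these cells have limited influence, and nearly unbiased for every noise law.

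Replace $\alpha$ by $\max(\alpha,\rho)$, and set
$$r_0=(\alpha^2\rho^d)^{1/(d+2)},\qquad t=\lceil\alpha^{-1/2}\rceil.$$
Since $tr_0\le2\sqrt\rho\le1/3$, the integer $J=\lfloor1/(3tr_0)\rfloor$ is positive. Partition $\mathcal S$ into blocks of side $1/J$, and each block into cells of side $r=1/(Jt)\in[3r_0,6r_0]$. Put $k=\lfloor r/(3\rho)\rfloor^d$.

Let $p_B$ be the mean loss in block $B$. For a cell $K\subset B$ holding $N_K$ readings, define
$$\Psi_K=\frac2{\sqrt k}\int_0^1\operatorname{Im}\prod_{j:S_j\in K}\Big(1+\frac{iu\sqrt k}{N_K}(Z_j-p_B)\Big)\,du.$$
The estimator is
$$\hat R=\sum_B\sum_{K\subset B}Q(K)\,(p_B+\Psi_K).\tag{1}$$
The linear part of $\Psi_K$ is the cell mean minus $p_B$, yet $|\Psi_K|\le4/\sqrt k$ always. Appendix B.7 shows that (1) attains the rate in Theorem 6.

## 6 DISCUSSION

**What to Record.** Full time stamps are more than is needed. If the planned list is $\rho$-dense, a flag separating planned from follow-up readings restores fixed-design accuracy.

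**What the Lower Bound Assumes.** Our bounds are worst-case over pairs of a loss model and a protocol, just as fixed-design guarantees are worst-case over pairs of a loss model and a list. In the hard pairs, the revisiting rule varies with the local mean loss. For small $\alpha$, the planned list does too. We have run no experiments and make no claim about the size of the effect in a particular survey.

**Open Cases.** For intermediate budgets, we have not determined the sharp rate when $d=1$ or when $Q$ is not a map. Estimator (1) also needs to know $\alpha$.

# Appendix

## A EXTENDED RELATED WORK

**Adaptive Sampling.** Goetz and Tewari (2019) show that histograms can remain consistent under active learning while nearest neighbor rules fail. Bhattacharjee et al. (2025) show how an adaptive sampler can create patterns from noise. Propositions 2 and 5 adapt these known mechanisms. Our main contributions are Theorems 3 and 6.

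Lin et al. (2023) study limits in adaptive linear models, for estimators that see the order. The preprint *Two Histograms Can Match a Full Adaptive Log* (arXiv:2612.49703) compares pooled and ordered records of adaptive data. We know it only from excerpts, which do not treat spatial risk, and we use none of its results.

**Spatial Surveys.** Diggle et al. (2010) model sites that depend on the latent field. Averaging within cells is the declustering method of Journel (1983). When the protocol is known, Rao–Blackwellization turns an estimator based on the initial sample into an order-free one (Thompson, 1990). So it is essential to Theorem 3 that the protocol is unknown.

**The Likelihood Principle.** Robins and Ritov (1997) is the closest conceptual precedent for Corollary 4. Their example uses a regression function with no smoothness, and their good estimator uses known sampling probabilities. Our separation holds at every finite smoothness, and the good estimator uses only the order.

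**Borrowed Tools.** The duality in B.2 follows Donoho (1994) and Armstrong and Kolesár (2021). Lemma 7 uses the Hoeffding decomposition, and its later rounds use the filling scheme behind maximal coupling (Rost, 1971; Griffeath, 1975). Products of the form $\prod(1+i\tau\xi_j)$ come from proofs of martingale central limit theorems (McLeish, 1974).

## B PROOFS OF CLAIMS

### B.1 Preliminary Facts

We write $x_K$ for the center of a cube $K$. A cube of side $r$ in $\mathcal S$ contains in its interior at least $\lfloor r/(3\rho)\rfloor^d$ sites of any $\rho$-dense list. To see this, split it into that many subcubes and take a site within $\rho$ of each center.

The noises $\xi_j=Z_j-e(S_j)$ are martingale differences with conditional variance at most $1/4$. Fix a cube, and let $M_j$ be the sum of the first $j$ noises observed in it, padded with zeros if there are fewer. Then $M$ is a martingale. Doob's $L^2$ inequality on the ranges $2^lk\le j<2^{l+1}k$ gives
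$$\Big\|\sup_{j\ge k}\frac{|M_j|}{j}\Big\|_2\le\sum_{l\ge0}\frac{\sqrt{2^{l+1}k}}{2^lk}\le\frac5{\sqrt k}.\tag{2}$$

All our lower bounds use binary losses. These arise in the model of Burt et al. from a binary response, the predictor $0$ and absolute loss.

### B.2 Proof of Proposition 1

Partition $\mathcal S$ into cells of side $\lambda\in[3\rho,6\rho]$. Every cell is visited. For a fixed probability vector $w$, give weight $w_K$ to the first loss in cell $K$. The corresponding noises are centered and uncorrelated. Hence $\mathcal E_{\rm time}\le\lambda+V$, where
$$V=\min_w\Big[\max_f\Big(\int f\,dQ-\sum_Kw_Kf(x_K)\Big)+\|w\|_2\Big]$$
and $f$ ranges over 1-Lipschitz functions with $f(0)=0$. For a map, $w_K=Q(K)$ gives $V\le\lambda+(2\lambda)^{d/2}$.

Write $\|w\|_2=\max_{\|v\|_2\le1}v\cdot w$. The minimax theorem gives $f$ and $v$ with
$$V=\int f\,dQ+\min_K\big(v_K-f(x_K)\big).$$
After adding a constant to $f$, we have $\int f\,dQ=V$ and $f(x_K)\le v_K$. So $\varphi=(f-\lambda)_+$ satisfies $\varphi\le|v_K|$ on $K$ and $\int\varphi\,dQ\ge V-\lambda$.

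Split each cell into $3^d$ subcubes and read their centers. This list is $\rho$-dense, and $\sum_j\varphi(S_j)^2\le3^d$. The Bernoulli models with means $1/2+3^{-d/2}\varphi/4$ and $1/2$ then have Kullback–Leibler divergence at most $1/4$. Le Cam's two-point method gives $\mathcal E_{\rm fix}\ge c(V-\lambda)$.

Finally, let $D$ be a uniformly shifted copy of $\rho\mathbb Z^d$, intersected with $\mathcal S$. It is $\rho$-dense, and $\mathbb E\operatorname{dist}(s,D)\ge\rho/4$ for every $s$. So some shift has $\int\operatorname{dist}(\cdot,D)\,dQ\ge\rho/4$. The Bernoulli models with means $0$ and $\operatorname{dist}(\cdot,D)$ give identical data on $D$. Thus $\mathcal E_{\rm fix}\ge\rho/8$, and $\lambda+V\le C\mathcal E_{\rm fix}$. ∎

### B.3 Proof of Proposition 2

Take $d=1$, $Q=\delta_0$, and losses that are fair coins, so $R_Q=1/2$. At stage $j$, put $h=4^{-j}$ and read a grid of spacing $h$ in $[2h,1]$. Choose $2^l$ larger than the number of readings so far.

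Now take $n=3\cdot2^l$ readings by bisection, starting from $(h,2h)$. Read the midpoint, then keep the right half if the loss is 1 and the left half otherwise. These $n$ sites are the closest to 0, and those with loss 1 all lie to the left of those with loss 0.

There are fewer than $2^{l+2}$ readings in total, so every available power of two has $k\le2n/3$. The estimate is therefore at least $\min\{1,3U/(2n)\}$, where $U\sim\mathrm{Bin}(n,1/2)$. This lower bound tends to $3/4$ in probability as $j\to\infty$. ∎

### B.4 Preliminary Result: Hiding the Sign of One Cell

Fix $k\ge1$ and $a>0$ with $b=a\sqrt k\le1/10$. For $\sigma\in\{\pm1\}$, a *round* is a vector in $\{\pm1\}^k$ with independent coordinates of mean $\sigma a$. Call its law $P_\sigma$. Let $T_n\in\mathbb Z^k$ be the coordinatewise sum of $n$ independent rounds.

**Lemma 7.** For each $\sigma$ there are two randomized stopping rules, A and B, with the following properties.

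1. Each rule commits in advance to one or two rounds, and takes at most $Cb$ further rounds in expectation.
2. Let $\mathsf A_\sigma$ and $\mathsf B_\sigma$ be the laws of $(n,T_n)$ at stopping. Then $5\mathsf A_\sigma-4\mathsf B_\sigma$ does not depend on $\sigma$.

*Proof.* We write $*$ for convolution. For a signed measure $\gamma$, we write $\gamma^\pm$ for its positive and negative parts and $\|\gamma\|$ for its total absolute mass.

**Step 1: bounded substitutes for $P_\pm$.** We construct probability measures $q_+,q_-$ such that $q_\sigma$ has the same coordinate means as $P_\sigma$ and, for both values of $\sigma$,
$$0\le q_\pm\le2P_\sigma,\qquad\|q_\pm/P_\sigma-1\|_{L^2(P_\sigma)}\le Cb.\tag{3}$$

Let $P_0$ be uniform on $\{\pm1\}^k$, let $\mu=\min(P_+,P_-)$, and let $W$ be the sum of the coordinates. We have
$$\|P_\sigma/P_0-1\|^2_{L^2(P_0)}=(1+a^2)^k-1\le2b^2.$$
Hence $\|\mu\|\ge1-\sqrt2b$ and $\|\mu/P_0-1\|_{L^2(P_0)}\le2\sqrt2b$. Under $P_0$, the moments $\mathbb EW^2=k$ and $\mathbb EW^4\le3k^2$ give $\mathbb E|W|\ge\sqrt{k/3}$. By Cauchy–Schwarz,
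$$\int|W|\,d\mu\ge\sqrt k\,(3^{-1/2}-2\sqrt2b)\ge\sqrt k/4.$$
Define
$$q_\sigma=\Big(\frac1{\|\mu\|}+\frac{\sigma ak}{\int|W|\,d\mu}\operatorname{sign}W\Big)\mu.$$
The measure $\mu$ is invariant under negation and coordinate permutations. So $q_\sigma$ has mass one and coordinate means $\sigma a$. The factor in parentheses lies in $[0,2]$ and is within $Cb$ of 1. Also $|\mu/P_\sigma-1|\le|P_{-\sigma}/P_\sigma-1|$, whose squared $L^2(P_\sigma)$ norm is
$$\big(1+4a^2/(1-a^2)\big)^k-1\le Cb^2.$$
This proves (3).

**Step 2: a residual that is forgotten quickly.** Fix $\sigma$ and write $P=P_\sigma$. For $n\ge2$, set
$$\gamma_n=(P-q_+)*(P-q_-)*P^{*(n-2)}.$$
We claim that
$$\|\gamma_n\|\le Cb^2n^{-3/2}.\tag{4}$$

Let $X_1,\dots,X_n$ be independent rounds. Standardize their $kn$ signs, and let $\chi_I$ be the product of the standardized signs indexed by $I\subset[k]\times[n]$. These products form an orthonormal basis. Put
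$$F=(1-q_+/P)(X_1)\cdot(1-q_-/P)(X_2).$$
Then $\|F\|_2\le Cb^2$, and $\gamma_n$ has density $\mathbb E[F\mid T_n]$ with respect to the law of $T_n$.

Neither factor of $F$ has a constant term. The factor containing $q_\sigma$ has no linear term either, because the means match. So $F=\sum F_I\chi_I$ involves only sets $I\subset[k]\times[2]$ with $|I|\ge3$.

Conditioning on $T_n$ averages over separate permutations of the $n$ signs in each coordinate. An orbit $O$ of index sets is specified by the number $j_x$ of indices in each coordinate $x$. If $O$ contains a subset of $[k]\times[2]$, the fraction of its members that are such subsets is
$$\prod_x\binom2{j_x}\Big/\binom n{j_x}\le(2/n)^{\sum_xj_x}.$$
Cauchy–Schwarz within each orbit now gives
$$\|\mathbb E[F\mid T_n]\|_2^2=\sum_O\frac1{|O|}\Big(\sum_{I\in O}F_I\Big)^2\le(2/n)^3\|F\|_2^2,$$
which proves (4).

**Step 3: the rules.** Put $\varepsilon=q_++q_--2P$. By (3), $|\varepsilon|\le2P$ and $\|\varepsilon\|\le Cb$.

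Give rule A total mass 5 and rule B total mass 4. We specify the mass that continues past round $n$, as a measure on values of $T_n$.

| Continues past | Rule A | Rule B |
|---|---|---|
| round 1 | $P+\varepsilon^-$ | $2P+\varepsilon^+$ |
| round $n\ge2$ | $\gamma_n^+$ | $\gamma_n^-$ |

This defines a stopping rule provided each continuing measure is at most the arriving measure. The rule then continues with probability equal to their ratio at the current $T_n$. We check this condition.

- At round 1, the arriving measures are $5P$ and $4P$, and $|\varepsilon|\le2P$.
- At round 2, both arriving measures are at least $P*P$. Since $|P-q_\pm|\le P$, we have $|\gamma_2|\le P*P$.
- At later rounds, $\gamma_n^\pm\le\gamma_{n-1}^\pm*P$.

We implement the terms $P$ and $2P$ in the first row by committing in advance to a second round, with probabilities $1/5$ and $1/2$. The uncommitted mass supplies $\varepsilon^-$ and $\varepsilon^+$. The expected number of uncommitted rounds is at most
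$$\|\varepsilon\|+\sum_{n\ge2}\|\gamma_n\|\le Cb.$$
This proves property 1, and in particular both rules stop almost surely.

Stopped mass equals arriving mass minus continuing mass. So $5\mathsf A_\sigma-4\mathsf B_\sigma$ equals
$$\begin{aligned}
P-(P-q_+-q_-)&=q_++q_-&&\text{at }n=1,\\
(P-q_+-q_-)*P-\gamma_2&=-\,q_+*q_-&&\text{at }n=2,\\
\gamma_{n-1}*P-\gamma_n&=0&&\text{at }n\ge3.
\end{aligned}$$
None of the right sides depends on $\sigma$. ∎

### B.5 Proof of Theorem 3 and Corollary 4

Let $\kappa\le1/10$ be a small constant, and define $r$ by
$$r(3r/\rho)^{d/2}=\kappa\alpha.$$
Then $r\asymp(\alpha^2\rho^d)^{1/(d+2)}$. If $r<\rho$, the theorem follows from $\mathcal E^\alpha_{\rm set}\ge\mathcal E_{\rm fix}\ge\rho/8$. So assume $r\ge\rho$, which implies $r\le1/10$.

**Loss models.** Tile $\mathbb R^d$ by half-open cells of side $r$. Let $\psi(s)\le r/2$ be the distance from $s$ to the boundary of its cell. Under a uniform shift of the tiling, $\mathbb E\psi(s)=r/(2d+2)$. Fix a shift with
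$$H:=\int\psi\,dQ\ge\frac r{2d+2}.$$
Given signs $(\sigma_K)$, let losses be Bernoulli with mean $e=1/2+\sigma_K\psi$ on cell $K$. This function is 1-Lipschitz because $\psi$ vanishes on cell boundaries.

**Reduction to rounds.** We read only the centers of the $g^d$ cubes of side $1/g$, where $g=\lceil1/\rho\rceil$. Call these points nodes. They are $\rho$-dense, and cell $K$ holds $k_K\le(3r/\rho)^d$ of them. With $a=r$, we have $a\sqrt{k_K}\le\kappa\alpha$.

A loss at a node $x\in K$ can be represented as $Z=(1+X\zeta)/2$. Here $X$ and $\zeta$ are independent signs with means $\sigma_Ka$ and $2\psi(x)/r$. The protocol paired with this loss model draws $X$ privately from its conditional law given $Z$. This reproduces the joint law, so the protocol may base its decisions on the $X$'s. Reading each node of $K$ once is then a round in the sense of Lemma 7.

**Two worlds.** In world $\omega\in\{\pm1\}$, treat the cells independently as follows.

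- With probability $5/9$, set $\sigma_K=\omega$ and use rule A.
- With probability $4/9$, set $\sigma_K=-\omega$ and use rule B.

Cells without nodes receive a sign and no readings. The committed rounds of all cells form the planned list and are read first. Each world is thus a mixture of pairs of a loss model and a protocol.

In a cell with nodes, the stopped pair $(n,T_n)$ has law $(5\mathsf A_\omega+4\mathsf B_{-\omega})/9$. By Lemma 7, this law is the same in both worlds.

The pair $(n,T_n)$ determines the multiset of $X$'s at each node. The multiset of losses is obtained from it using the $\zeta$'s. These are independent of the $X$'s and of the stopping decisions, and their law depends on neither $\sigma_K$ nor $\omega$. Hence **the unordered data have exactly the same law in the two worlds**.

**Risk.** We always have $R_Q\in[1/2-H,1/2+H]$, and the mean of $R_Q$ in world $\omega$ is $1/2+\omega H/9$. Take any order-free estimator and clip it to this interval, which cannot increase its error. Its mean is the same in both worlds. So in one of them its expected error is at least $H/9$.

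**Budget.** The expected number of follow-ups is at most $C\kappa\alpha\sum_Kk_K$. Since $\sum_Kk_K\le(2/\rho)^d$, this is at most $\alpha\rho^{-d}/36$ for small enough $\kappa$.

Halt each protocol when it would exceed $\alpha\rho^{-d}$ follow-ups, so that it has budget $\alpha$. By Markov's inequality, this changes the data with probability at most $1/36$. The expected error changes by at most $2H/36$. Therefore $\mathcal E^\alpha_{\rm set}\ge H/18\ge cr$, proving Theorem 3.

**The corollary.** Take $\rho=1/g$ and $\alpha=1$. For large $g$ we have $r\ge\rho$. The protocols above take at most $2G$ planned readings and $G$ follow-ups, which gives the Lipschitz lower bound.

For Hölder order $\beta$, use $a=r^\beta$ and define $r$ by $r^\beta(3r/\rho)^{d/2}=\kappa$. On $K$, replace $\psi$ by $a\,\phi((s-x_K)/r)/2$, and give $\zeta$ mean $2\psi/a$. Here $\phi$ is a fixed, sufficiently small, nonzero smooth bump with values in $[0,1]$, supported in $(-1/2,1/2)^d$. Some shift has $H\ge c_{d,\beta}\,a$, and the rest of the proof is unchanged. The amplitude $a$ has order $G^{-\beta/(2\beta+d)}$.

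For the upper bound, the noises of the $G$ first readings are centered and uncorrelated, with variance at most $1/4$. ∎

### B.6 Proof of Proposition 5

Let $V_\ell(s)$ be the supremum in (2) for the level-$\ell$ dyadic cube containing $s$, with $k=4^\ell$. Then $\mathbb EV_\ell(s)\le5\cdot2^{-\ell}$.

Let $\ell_0$ be the largest $\ell$ with $\lfloor2^{-\ell}/(3\rho)\rfloor^d\ge4^\ell$, so that $2^{-\ell_0}\le C\rho^{d/(d+2)}$. Whenever the current sites are $\rho$-dense, the estimator uses a level at least $\ell_0$ at every $s$. Hence
$$|\hat R-R_Q|\le\sum_{\ell\ge\ell_0}\Big(2^{-\ell}+\int V_\ell\,dQ\Big).$$
The right side has expectation at most $12\cdot2^{-\ell_0}$. It is also the tail of an almost surely convergent series whose terms do not depend on the current time. Since $\ell_0\to\infty$ as $\rho\to0$, both claims follow. ∎

### B.7 Proof of Theorem 6

The lower bound follows from Proposition 1 and Theorem 3. For the upper bound, we use the notation of Section 5.2 and show that (1) has expected error $O(r)$. The parameters satisfy
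$$k\asymp(r/\rho)^d,\qquad r\asymp\alpha/\sqrt k,\qquad t^d\ge1/\alpha,\qquad Q(K)\le(2r)^d.\tag{5}$$

Condition on the planned list. Fix a cell $K$ with $n\ge k$ planned readings and $N$ readings in all. Put $N'=\min(N,2n)$ and $\theta_K=(N'-n)/n\in[0,1]$. Let $\xi_1,\xi_2,\dots$ be the noises in $K$, in time order.

**Step 1: a martingale version of $\Psi_K$.** For real $\delta\in[-1,1]$, and with $\tau=u\sqrt k/n$, define
$$H_K(\delta)=\frac2{\sqrt k}\int_0^1\operatorname{Im}\Big[(1+i\tau\delta)^{n-N'}\prod_{j\le N'}\big(1+i\tau(\xi_j+\delta)\big)\Big]du.$$
The bracket has modulus at most $(1+4\tau^2)^n\le\exp(4)$. It consists of at most $3n$ linear factors or their reciprocals. Each linear factor has modulus at least 1 and $\delta$-derivative $i\tau$. Since $n\tau\le\sqrt k$,
$$|H_K|\le C/\sqrt k,\qquad|H_K'|\le C,\qquad|H_K''|\le C\sqrt k.\tag{6}$$

The bracket also equals
$$(1+i\tau\delta)^n\prod_{j\le N'}\Big(1+\frac{i\tau\xi_j}{1+i\tau\delta}\Big).$$
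For fixed $\tau$ and $\delta$, the last product is the final value of a bounded martingale that starts at 1 and moves only at readings in $K$. Its $\delta$-derivative is such a martingale started at 0. Moreover, the function
$$\delta\mapsto\frac2{\sqrt k}\int_0^1\operatorname{Im}(1+i\tau\delta)^n\,du$$
has value 0 and derivative 1 at $\delta=0$. Martingales for different cells never move at the same step. So each of the families $\{H_K(0)\}_K$ and $\{H_K'(0)-1\}_K$ is centered and uncorrelated.

**Step 2: comparison with $\Psi_K$.** For $K\subset B$, put $\delta_K=e(x_K)-p_B$. We claim that, on every sample path,
$$|\Psi_K-H_K(\delta_K)|\le C\big(r+\theta_K/\sqrt k+\theta_K|\delta_K|\big).\tag{7}$$
If $N\ge2n$, then $\theta_K=1$ and both terms on the left are $O(k^{-1/2})$. Otherwise $N'=N$, and we turn $\Psi_K$ into $H_K(\delta_K)$ in three steps. All the products involved have modulus at most $\exp(4)$.

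1. Replace each $Z_j-p_B$ by $\xi_j+\delta_K$. Each of the $N$ factors changes by at most $r\sqrt k/N$, so the cost is $Cr$.
2. The integral now averages over $\tau\in[0,\sqrt k/N]$. Average over $[0,\sqrt k/n]$ instead. These uniform laws are within $\theta_K$ in total variation, so the cost is $C\theta_K/\sqrt k$.
3. Insert the factor $(1+i\tau\delta_K)^{n-N}$. It is within $(N-n)\tau|\delta_K|\le\theta_K\sqrt k|\delta_K|$ of 1, so the cost is $C\theta_K|\delta_K|$.

This proves (7). Now use $\theta_K|\delta_K|\le\theta_K/\sqrt k+\sqrt k\,\delta_K^2$, and expand $H_K$ about 0 using (6):
$$p_B+\Psi_K-e(x_K)=H_K(0)+\delta_K\big(H_K'(0)-1\big)+O\big(r+\theta_K/\sqrt k+\sqrt k\,\delta_K^2\big).\tag{8}$$

**Step 3: summing over cells.** Each block holds at least $kt^d$ readings. By (2) and (5),
$$\|p_B-e(x_B)\|_2\le D:=tr+5/\sqrt{kt^d}\le C\sqrt{\alpha/k}.$$
Also $|e(x_K)-e(x_B)|\le D$ for $K\subset B$. We multiply (8) by $Q(K)$, sum over cells, and bound each part.

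*Noise.* By Step 1, and since $d\ge2$,
$$\Big\|\sum_KQ(K)H_K(0)\Big\|_2\le C\sqrt{r^d/k}\le C\rho^{d/2}\le Cr.$$

*Follow-up.* The budget gives $\sum_K\theta_K\le\alpha\rho^{-d}/k$. Hence $\sum_KQ(K)\theta_K/\sqrt k\le C\alpha/\sqrt k\le Cr$.

*Quadratic remainder.* We have $\sqrt k\,\mathbb E\delta_K^2\le4\sqrt kD^2\le Cr$.

*Cross term.* Within block $B$, write
$$\delta_K=\big(e(x_K)-e(x_B)\big)+\big(e(x_B)-p_B\big).$$
The first part is deterministic, so Step 1 applies directly. The second is common to all cells of $B$, so we factor it out and use Cauchy–Schwarz. Together these give
$$\mathbb E\Big|\sum_{K\subset B}Q(K)\,\delta_K\big(H_K'(0)-1\big)\Big|\le CD\,r^dt^{d/2}.$$
There are $(tr)^{-d}$ blocks, so the total is at most $CDt^{-d/2}\le C\alpha/\sqrt k\le Cr$.

Finally, $|\sum_KQ(K)e(x_K)-R_Q|\le r$. Hence $\mathbb E|\hat R-R_Q|\le Cr$. In terms of the original budget, $r\asymp\rho+(\alpha^2\rho^d)^{1/(d+2)}$. ∎
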